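\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Optimal Multiple Stopping Problems with Divisible Rights\\ under $g$-expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

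\begin{abstract}
We study optimal multiple stopping in continuous time under a $g$-expectation with Lipschitz generator, when each of the $L$ rights may be divided into $n$ equal lots or into arbitrary fractions. At most one unit may be exercised per refraction period $\delta$. The reward is continuous, has a square integrable supremum and vanishes at the maturity $T$. For finite $n$, we reduce the problem to $nL$ parametrized single stopping problems and construct optimal stopping times; the case $n=1$ is a theorem of Li. For arbitrary fractions, an optimal exercise plan exists if $g$ is convex or concave, and in the concave case it belongs to a saddle point. If $L\geq2$, $T>\delta$ and $g$ depends only on $z$, the converse holds: for every other generator, some bounded reward admits no optimal plan. For $L\geq2$ and $T>\delta$, we also show that Li's strategy remains optimal after division, for all rewards, if and only if $g$ is convex. For positively homogeneous $g$, division multiplies the value by at most $L$, and no smaller constant works for all $\delta$ and $T$.
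\end{abstract}

\textbf{Key words}: optimal multiple stopping, divisible rights, Knightian uncertainty, $g$-expectation

\textbf{MSC-classification}: 60G40, 60H10

\section{Introduction}

A swing option gives its holder $L$ exercise rights, and two exercises must be separated by a refraction period $\delta$. Under a single probability measure, Carmona and Touzi \cite{CT} reduced the valuation of this contract to $L$ ordinary stopping problems. Right-continuous rewards are treated in \cite{B}, and general functions of several stopping times in \cite{KQR}. The recent paper \cite{RVB} lets the holder choose the amount of each exercise, subject to a positive lower bound.

Under Knightian uncertainty, the linear expectation is replaced by a nonlinear one, such as Peng's $g$-expectation \cite{P97}. For one right, see \cite{BKY}, \cite{CR}, \cite{R}. The work closest to ours is that of Li \cite{L1}. Its main theorem states that, for a Lipschitz generator and a continuous nonnegative reward vanishing at the maturity $T$, the value is the $L$-th iterated nonlinear Snell envelope, and that the successive hitting times are optimal. Other nonlinear results cover general reward families under sublinear expectations \cite{L2}, duality for subadditive evaluations with discrete exercise dates \cite{LSSS}, and general evaluations with Bermudan strategies \cite{GQY}.

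In these nonlinear multiple stopping problems, a strategy consists of finitely many stopping times. The holder may, however, be able to exercise any fraction of a right, or to randomize. Under a linear expectation, such freedom is typically worthless; this is the bang-bang property studied in \cite{BBP}. Under a nonlinear criterion it can matter, as has been known since Raiffa \cite{Ra}. For one right, divisible or randomized exercise appears in \cite{BZ}, \cite{BK}, \cite{HH}.

The aim of this paper is to extend the theorem of \cite{L1} to every degree of divisibility, and to find where the extension stops. We first divide each right into $n$ lots. The holder then has to remember several refraction clocks, so the auxiliary rewards become random fields. For every Lipschitz generator, we reduce the problem to $nL$ single stopping problems with parameters and construct optimal stopping times (Theorem \ref{t1}). The case $n=1$ is the theorem of \cite{L1}.

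With arbitrary fractions, a plan consists of a continuum of stopping times, and induction on the number of rights is no longer available. We prove that an optimal plan exists if $g$ is convex or concave. In the concave case, there is also a least favourable prior, under which the value is given by $L$ classical Snell envelopes plus a penalty (Theorem \ref{t2}). Our main result is the converse (Theorem \ref{t3}). If $L\geq 2$, $T>\delta$ and $g$ depends only on $z$, then every reward admits an optimal plan \emph{if and only if} $g$ is convex or concave. We do not characterize existence for generators that depend on $(\omega,t)$.

We then compare the value functions. For $L\geq2$, $T>\delta$ and a possibly random generator, the strategy of \cite{L1} remains optimal after division, for all rewards, exactly when $g$ is convex (Theorem \ref{t4}). For such contracts and concave $g$, it follows that the ``$\sup_\tau\inf_P$'' problem of \cite{L1} satisfies the minimax equality for all rewards only if $g$ is linear. For positively homogeneous $g$, division multiplies the value by at most $L$. Under $\kappa$-ignorance with long refraction periods, this factor is already approached by cutting the rights in half (Theorem \ref{t5}).

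Several ideas are borrowed. Freezing the earlier stopping times as parameters is the reduction method of \cite{KQR}, and the compactness of randomized stopping times goes back to \cite{BC}. Supergradients of recursive utilities are described in \cite{CE}. The passage from convexity of a $g$-expectation to convexity of $g$ is in the spirit of \cite{J}. The non-existence proof embeds Tsirelson's equation \cite{Ts}, \cite{Y} into the exercise problem.

Section 2 treats finitely many lots, and Section 3 treats arbitrary fractions. The value functions are compared in Section 4.

\section{Optimal multiple stopping: the finitely divisible case}

Fix $T>0$, $\delta>0$ and an integer $L\geq1$. Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\cF,P_0)$, with augmented natural filtration $(\cF_t)_{t\in[0,T]}$. Stopping times take values in $[0,T]$. We write $L^2=L^2(\cF_T)$, and $\mathcal{H}^2$ for the progressively measurable processes that are square integrable for $dt\otimes dP_0$. The next two assumptions are in force throughout.

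\begin{assumption}\label{a1}
The generator $g:\Omega\times[0,T]\times\mathbb{R}^d\to\mathbb{R}$ is progressively measurable for each $z$. Moreover, $g(t,0)=0$ and $|g(t,z)-g(t,z')|\leq\kappa|z-z'|$ for some $\kappa>0$.
\end{assumption}

\begin{assumption}\label{a2}
The reward $X$ is adapted and continuous, with $X_T=0$ and $\sup_t|X_t|\in L^2$.
\end{assumption}

For $\xi\in L^2$, the conditional $g$-expectation is the continuous solution of the backward stochastic differential equation (BSDE)
\[
\cE_t[\xi]=\xi+\int_t^Tg(s,Z^\xi_s)ds-\int_t^TZ^\xi_sdB_s,\qquad Z^\xi\in\mathcal{H}^2,
\]
and $\cE=\cE_0$. For $Z\in\mathcal{H}^2$, put $M_t(Z)=\int_t^TZ_sdB_s-\int_t^Tg(s,Z_s)ds$. By uniqueness,
\begin{equation}\label{eM}
\xi=\cE_t[\xi]+M_t(Z^\xi),\qquad \cE_t[y+M_t(Z)]=y\ \textrm{ for } y\in L^2(\cF_t).
\end{equation}
We write $\cE^\kappa$ when the generator is $\kappa|z|$. For progressively measurable $\theta$ with $|\theta|\leq\kappa$, let $P_\theta$ have density $\exp(\int_0^T\theta_sdB_s-\frac12\int_0^T|\theta_s|^2ds)$. Its conditional expectation $E^\theta_t$ is the $g$-expectation with generator $\theta_s\cdot z$. The density is in $L^2$, so the integral of a process in $\mathcal{H}^2$ with respect to $B-\int\theta_sds$ is a $P_\theta$-martingale.

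We use the following standard facts (see \cite{CHMP}, \cite{EPQ}, \cite{P97}). Here $\xi,\eta\in L^2$, and $\sigma\leq\tau$ are stopping times.
\begin{description}
\item[(E1)] If $\xi\geq\eta$, then $\cE_\sigma[\xi]\geq\cE_\sigma[\eta]$. If also $P_0(\xi>\eta)>0$, then $\cE[\xi]>\cE[\eta]$.
\item[(E2)] We have $\cE_\sigma[\cE_\tau[\xi]]=\cE_\sigma[\xi]$, and $\cE_\sigma[I_G\xi]=I_G\cE_\sigma[\xi]$ for $G\in\cF_\sigma$. If $\eta$ is $\cF_\sigma$-measurable, then $\cE_\sigma[\xi+\eta]=\cE_\sigma[\xi]+\eta$.
\item[(E3)] We have $\cE_\sigma[\xi]-\cE_\sigma[\eta]\leq\cE^\kappa_\sigma[\xi-\eta]$, $\cE^\kappa_t[\xi]=\esssup_{|\theta|\leq\kappa}E^\theta_t[\xi]$ and $E[\sup_t|\cE^\kappa_t[\xi]|^2]\leq CE[\xi^2]$. In particular, $\cE_\sigma$ is Lipschitz on $L^2$.
\item[(E4)] If $g$ is convex, concave or positively homogeneous in $z$, then $\cE_t$ has the same property.
\item[(E5)] If $g$ depends only on $z$ and $\xi$ is measurable with respect to the increments of $B$ after $t$, then $\cE_t[\xi]=\cE[\xi]$.
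\end{description}
We also use the solution of the single stopping problem (see \cite{CR}, \cite{EKPPQ}).
\begin{description}
\item[(S)] Let $H$ be adapted and continuous with $\sup_t|H_t|\in L^2$. Its Snell envelope $Y_t=\esssup_{\tau\geq t}\cE_t[H_\tau]$ has a continuous version, with $Y\geq H$, $Y_T=H_T$ and
\[
dY_t=-g(t,Z_t)dt+Z_tdB_t-dK_t,
\]
where $Z\in\mathcal{H}^2$ and $K$ is continuous and nondecreasing. For $\sigma\leq\tau$, we have $Y_\sigma\geq\cE_\sigma[Y_\tau]$, with equality if $\tau\leq\inf\{s\geq\sigma:Y_s=H_s\}$.
\end{description}

We describe a strategy by the total amount exercised up to each time.

\begin{definition}
A plan starting at $t\in[0,T)$ is an adapted, right-continuous, nondecreasing process $\{A_s\}_{s<T}$ such that $A_s=0$ for all real $s<t$ and
\begin{equation}\label{eA}
A_s\leq L,\qquad A_s-A_{s-\delta}\leq1,\qquad s<T.
\end{equation}
The set of these plans is $\cA^\infty_t$. For $n\in\mathbb{N}$, the subset of plans with values in $\frac1n\mathbb{Z}$ is $\cA^n_t$.
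\end{definition}

The payoff of a plan and the value functions are
\begin{equation}\label{eV}
R(A)=\int_{[0,T)}X_sdA_s,\qquad V^{L,n}_t=\esssup_{A\in\cA^n_t}\cE_t[R(A)],\qquad n\in\mathbb{N}\cup\{\infty\}.
\end{equation}
A plan is optimal if it attains this essential supremum. For finite $n$, let $\mathcal{S}^n_t$ be the set of vectors of stopping times $t\leq\sigma_1\leq\cdots\leq\sigma_{nL}$ such that $\sigma_{j+n}\geq(\sigma_j+\delta)\wedge T$ for $j\leq n(L-1)$. Since $X_T=0$, stopping at $T$ means giving up a lot.

\begin{lemma}\label{l1}
\begin{description}
\item[(1)] For $A\in\cA^\infty_t$ and $v\in(0,L]$, set $\tau_v=\inf\{s<T:A_s\geq v\}\wedge T$. These are stopping times, nondecreasing in $v$, and
\begin{equation}\label{eQ}
\tau_{v+1}\geq(\tau_v+\delta)\wedge T\ \ (v\leq L-1),\qquad R(A)=\int_0^1\sum_{i=0}^{L-1}X_{\tau_{u+i}}du.
\end{equation}
\item[(2)] For finite $n$, the payoffs of the plans in $\cA^n_t$ are exactly the variables $\frac1n\sum_{j=1}^{nL}X_{\sigma_j}$ with $(\sigma_j)\in\mathcal{S}^n_t$. Each of them is the average of $n$ payoffs of plans in $\cA^1_t$.
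\end{description}
\end{lemma}

\begin{proof}
For $s<T$, we have $\{\tau_v\leq s\}=\{A_s\geq v\}$. Hence $\tau_v$ is a stopping time, and on $[0,T)$ the measure $dA$ is the image of Lebesgue measure under $v\mapsto\tau_v$. This gives the formula for $R(A)$. If $s=\tau_{v+1}<T$, then $A_{s-\delta}\geq A_s-1\geq v$, so $\tau_v\leq s-\delta$.

If $A\in\cA^n_t$, then $\tau_v=\tau_{j/n}$ for $v\in(\frac{j-1}n,\frac jn]$, and we take $\sigma_j=\tau_{j/n}$. Conversely, let $(\sigma_j)\in\mathcal{S}^n_t$. An interval $(s-\delta,s]$ with $s<T$ contains at most $n$ of the $\sigma_j$. Thus $A_s=\frac1n\sum_jI_{\{\sigma_j\leq s\}}$ is a plan. Finally, $(\sigma_k,\sigma_{k+n},\cdots,\sigma_{k+(L-1)n})\in\mathcal{S}^1_t$ for $k=1,\cdots,n$.
\end{proof}

\begin{remark}
By (2), $V^{L,1}$ is the value function of \cite{L1}. By \eqref{eQ}, a general plan can also be read as a randomized strategy for the indivisible contract. The holder draws $u$ uniformly, independently of $B$, and only the law of $B$ is ambiguous.
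\end{remark}

We next need single stopping problems with random parameters. We call a family of $\cF_T$-measurable variables, indexed by a compact subset of a Euclidean space, a \emph{regular field} if it has continuous paths and the supremum of its absolute value is in $L^2$.

\begin{lemma}\label{l2}
Let $\mathbb{K}$ be a compact subset of a Euclidean space. Below, $\sigma$ is any stopping time and $\pi$ is any $\cF_\sigma$-measurable variable with values in $\mathbb{K}$.
\begin{description}
\item[(1)] If $\Psi$ is a regular field on $\mathbb{K}$, then $\cE_s[\Psi(k)]$ has a regular version $\widehat\Psi(k,s)$ on $\mathbb{K}\times[0,T]$, and $\widehat\Psi(\pi,\sigma)=\cE_\sigma[\Psi(\pi)]$.
\item[(2)] Let $H$ be a regular field on $\mathbb{K}\times[0,T]$ such that each $H(k,\cdot)$ is adapted. Then the Snell envelopes of the $H(k,\cdot)$ have a regular version $Y(k,s)$, and
\[
Y(\pi,\sigma)\geq\cE_\sigma[H(\pi,\tau)]\quad\textrm{for every stopping time }\tau\geq\sigma.
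\]
Equality holds for $\tau^*=\inf\{s\geq\sigma:Y(\pi,s)=H(\pi,s)\}$.
\end{description}
\end{lemma}

\begin{proof}
We begin with (2). Set
\[
w_m=\sup\{|H(k,s)-H(k',s)|:|k-k'|\leq1/m,\ s\in[0,T]\},\qquad \bar w_m=\sup_s\cE^\kappa_s[w_m].
\]
By (E1) and (E3), $\bar w_m$ decreases to $0$ in $L^2$, hence a.s. For fixed $k,k'$ with $|k-k'|\leq1/m$, (E3) and (S) give $\sup_s|Y(k,s)-Y(k',s)|\leq\bar w_m$ a.s. Outside one null set, this holds for all such pairs in a countable dense subset of $\mathbb{K}$. Therefore $Y$ extends from this subset to a continuous field, and the same estimate shows that the extension is a version for every $k$. It is bounded by $\sup_s\cE^\kappa_s[\sup|H|]\in L^2$. The version $\widehat\Psi$ is constructed in the same way.

Take finitely valued $\cF_\sigma$-measurable $\pi_m\to\pi$ with values in $\mathbb{K}$. By (E2) and (S), the identity in (1) and the inequality in (2) hold for $\pi_m$. They pass to the limit by dominated convergence and (E3).

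It remains to treat $\tau^*$. The field $Y-H$ is continuous, nonnegative and zero at $s=T$. Define the stopping times
\[
\tau_m=\inf\{s\geq\sigma:(Y-H)(\pi_m,s)=0\},\qquad\tau^\varepsilon=\inf\{s\geq\sigma:(Y-H)(\pi,s)\leq\varepsilon\}.
\]
Applying (S) on each set $\{\pi_m=k\}$, we get $Y(\pi_m,\sigma)=\cE_\sigma[Y(\pi_m,\tau_m\wedge\tau^\varepsilon)]$. By uniform continuity, a.s. $\tau_m\geq\tau^\varepsilon$ for all large $m$. Hence $Y(\pi,\sigma)=\cE_\sigma[Y(\pi,\tau^\varepsilon)]$. As $\varepsilon\downarrow0$, continuity gives $\tau^\varepsilon\uparrow\tau^*$ and $Y(\pi,\tau^\varepsilon)\to H(\pi,\tau^*)$, which proves the equality.
\end{proof}

Fix $n\in\mathbb{N}$. If the first $j$ lots are exercised at $t_1,\cdots,t_j$, the next one becomes available at
\[
r_j(t_1,\cdots,t_j)=\begin{cases}t_j,&j<n;\\ t_j\vee\big((t_{j-n+1}+\delta)\wedge T\big),&j\geq n.\end{cases}
\]
Put $Y^{nL+1}\equiv0$. For $j=nL,\cdots,1$ and $\mathbf{t}\in[0,T]^{j-1}$, define
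\begin{equation}\label{eR}
H^j(\mathbf{t},s)=\frac1nX_s+\cE_s\big[Y^{j+1}\big((\mathbf{t},s),r_j(\mathbf{t},s)\big)\big],\qquad
Y^j(\mathbf{t},s)=\esssup_{\tau\geq s}\cE_s[H^j(\mathbf{t},\tau)].
\end{equation}
The versions are chosen by backward induction. If $Y^{j+1}$ is regular, so is $\Psi^j(\mathbf{u})=Y^{j+1}(\mathbf{u},r_j(\mathbf{u}))$. We take $H^j(\mathbf{t},s)=\frac1nX_s+\widehat{\Psi}^j((\mathbf{t},s),s)$, which is regular and adapted. Lemma \ref{l2} then gives a regular $Y^j$. The process $Y^1$ has no parameter.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $n\in\mathbb{N}$, $t\in[0,T)$. Set $\rho^*_0=t$ and, for $j=1,\cdots,nL$,
\[
\sigma^*_j=\inf\{s\geq\rho^*_{j-1}:Y^j((\sigma^*_1,\cdots,\sigma^*_{j-1}),s)=H^j((\sigma^*_1,\cdots,\sigma^*_{j-1}),s)\},\qquad\rho^*_j=r_j(\sigma^*_1,\cdots,\sigma^*_j).
\]
Then $(\sigma^*_j)\in\mathcal{S}^n_t$ and
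\[
V^{L,n}_t=Y^1_t=\cE_t\Big[\frac1n\sum_{j=1}^{nL}X_{\sigma^*_j}\Big].
\]
\end{theorem}

\begin{proof}
For a vector $(\sigma_j)$ of stopping times, write $\pi_j=(\sigma_1,\cdots,\sigma_j)$, $\rho_j=r_j(\pi_j)$ and $\rho_0=t$. The vector belongs to $\mathcal{S}^n_t$ if and only if $\sigma_j\geq\rho_{j-1}$ for all $j$. In this case, $\rho_j\geq\sigma_j$ is a stopping time and $\pi_j$ is $\cF_{\sigma_j}$-measurable. By induction on $j$, $(\sigma_j^*)$ is such a vector.

Let $(\sigma_j)\in\mathcal{S}^n_t$ and $W_j=Y^{j+1}(\pi_j,\rho_j)$, so that $W_0=Y^1_t$ and $W_{nL}=0$. Lemma \ref{l2} and (E2) give
\[
W_{j-1}\geq\cE_{\rho_{j-1}}[H^j(\pi_{j-1},\sigma_j)]=\cE_{\rho_{j-1}}\Big[\frac1nX_{\sigma_j}+\cE_{\sigma_j}[W_j]\Big]=\cE_{\rho_{j-1}}\Big[\frac1nX_{\sigma_j}+W_j\Big],
\]
with equality for $(\sigma^*_j)$. Add the $\cF_{\rho_{j-1}}$-measurable variable $\frac1n\sum_{i<j}X_{\sigma_i}$ and apply $\cE_t$. It follows that $\cE_t[\frac1n\sum_{i\leq j}X_{\sigma_i}+W_j]$ is nonincreasing in $j$, and constant for $(\sigma_j^*)$. We conclude by comparing $j=0$ with $j=nL$ and using Lemma \ref{l1}.
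\end{proof}

\begin{remark}
For $n=1$, the parameters disappear and $H^j_s=X_s+\cE_s[Y^{j+1}_{(s+\delta)\wedge T}]$. We recover Theorem 3.5 and Remark 3.8 of \cite{L1}, without the sign condition on $X$.
\end{remark}

\section{Optimal multiple stopping: the infinitely divisible case}

We now take $n=\infty$. The value is the limit of the values computed in Theorem \ref{t1}.

\begin{proposition}\label{p1}
Let $w(h)=\sup_{|s-s'|\leq h}|X_s-X_{s'}|$. Then
\[
0\leq V^{L,\infty}_t-V^{L,n}_t\leq(2L+1)\cE^\kappa_t[w(T/n)],
\]
and the right side tends to $0$ in $L^2$. If $dX_s=b_sds+\varsigma_sdB_s$ with $b,\varsigma\in\mathcal{H}^2$, then, for all $L$ and $\delta$,
\begin{equation}\label{erate}
V^{L,\infty}_t-V^{L,n}_t\leq\frac1{2n}\cE^\kappa_t\Big[\int_t^T(|b_s|+\kappa|\varsigma_s|)ds\Big].
\end{equation}
\end{proposition}

\begin{proof}
For $A\in\cA^\infty_t$, set $A'=\frac1n\lfloor nA+\frac12\rfloor$. This rounding is nondecreasing, right-continuous and commutes with the addition of integers, so $A'\in\cA^n_t$. The difference $\Delta=A-A'$ satisfies $|\Delta|\leq\frac1{2n}$.

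Let $X'$ be the pathwise linear interpolation of $X$ on the grid of mesh $T/n$. Then $|X-X'|\leq w(T/n)$, $X'_T=0$, and the variation of $X'$ is at most $nw(T/n)$. Integration by parts yields
\[
|R(A)-R(A')|\leq2Lw(T/n)+\Big|\int_0^T\Delta_sdX'_s\Big|\leq(2L+1)w(T/n).
\]
In the second case, $R(A)-R(A')=-\int_t^T\Delta_sdX_s$. Hence, for $|\theta|\leq\kappa$,
\[
E^\theta_t[R(A)-R(A')]\leq\frac1{2n}E^\theta_t\Big[\int_t^T(|b_s|+\kappa|\varsigma_s|)ds\Big].
\]
Both estimates now follow from (E3).
\end{proof}

\begin{proposition}\label{p2}
If $g$ is convex in $z$, then $V^{L,n}_t=V^{L,1}_t$ for all $n\in\mathbb{N}\cup\{\infty\}$. In particular, the plan of Theorem \ref{t1} with $n=1$ is optimal in $\cA^\infty_t$.
\end{proposition}

\begin{proof}
For finite $n$, use Lemma \ref{l1} (2) and the convexity of $\cE_t$. Then apply Proposition \ref{p1}.
\end{proof}

Suppose next that $g$ is concave, so that the holder is ambiguity-averse. Let
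\[
f(s,\theta)=\sup_z(g(s,z)-\theta\cdot z),\qquad\partial g(s,z)=\{\theta:f(s,\theta)=g(s,z)-\theta\cdot z\}.
\]
Let $\Theta_t$ be the set of progressively measurable $\theta$ that vanish before $t$ and satisfy $|\theta|\leq\kappa$ and $E[\int_t^Tf(s,\theta_s)^2ds]<\infty$. By Girsanov's theorem, for $\theta\in\Theta_t$,
\begin{equation}\label{eG}
\cE_t[\xi]=E^\theta_t\Big[\xi+\int_t^T(g(s,Z^\xi_s)-\theta_s\cdot Z^\xi_s)ds\Big]\leq E^\theta_t\Big[\xi+\int_t^Tf(s,\theta_s)ds\Big].
\end{equation}
Equality holds a.s. if and only if $\theta_s\in\partial g(s,Z_s^\xi)$ a.e. on $[t,T]\times\Omega$, and such a $\theta$ always exists (see \cite{EPQ}). We denote the right side of \eqref{eG} with $\xi=R(A)$ by $J_t(A,\theta)$.

Let $U^{\theta,0}\equiv0$, and let $U^{\theta,i}$ be the classical $P_\theta$-Snell envelope of $X_s+E^\theta_s[U^{\theta,i-1}_{(s+\delta)\wedge T}]$. Theorem \ref{t1} and Proposition \ref{p2}, applied to the generator $\theta_s\cdot z$, give
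\begin{equation}\label{eU}
U^{\theta,L}_t=\esssup_{A\in\cA^1_t}E^\theta_t[R(A)]=\esssup_{A\in\cA^\infty_t}E^\theta_t[R(A)].
\end{equation}

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $g$ be concave in $z$. For each $t\in[0,T)$, there exist $A^*\in\cA^\infty_t$ and $\theta^*\in\Theta_t$ such that
\begin{equation}\label{eS}
J_t(A,\theta^*)\leq J_t(A^*,\theta^*)\leq J_t(A^*,\theta)\quad\textrm{for all }A\in\cA^\infty_t,\ \theta\in\Theta_t.
\end{equation}
Moreover,
\begin{equation}\label{eD}
V^{L,\infty}_t=\cE_t[R(A^*)]=\essinf_{\theta\in\Theta_t}\Big\{U^{\theta,L}_t+E^\theta_t\Big[\int_t^Tf(s,\theta_s)ds\Big]\Big\},
\end{equation}
and the infimum is attained at $\theta^*$. A plan $A\in\cA_t^\infty$ is optimal if and only if $E^{\theta^*}_t[R(A)]=U^{\theta^*,L}_t$ and $\theta^*_s\in\partial g(s,Z^{R(A)}_s)$ a.e. on $[t,T]\times\Omega$.
\end{theorem}

\begin{proof}
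The functional $\Phi(\xi)=E[\cE_t[\xi]]$ is concave and continuous on $L^2$. We first maximize $\Phi(R(A))$ over the convex set $\cA^\infty_t$. A maximizing sequence $\{A^m\}$ is bounded in $L^2(ds\otimes dP_0)$. By Mazur's lemma and concavity, we may assume that it converges a.e. By Fubini's theorem, $A^m_q$ converges a.s. for all $q$ in some countable dense set $Q\subset[t,T)$. Put
\[
A^*_s=\inf_{q\in Q,\,q>s}\lim_mA^m_q\ \textrm{ for }s\in[t,T),\qquad A_s^*=0\ \textrm{ for }s<t.
\]
This process is nondecreasing, right-continuous and adapted. Almost surely, $A^m_s\to A^*_s$ at each of its continuity points. Hence $A^*$ satisfies \eqref{eA} for all but countably many $s$, and then for all $s$ by right-continuity. The measures $dA^m$ have mass at most $L$ and converge vaguely to $dA^*$ on $[0,T)$. Since $X$ is continuous and $X_T=0$, we get $R(A^m)\to R(A^*)$ a.s., and in $L^2$ by domination. Thus $\xi^*=R(A^*)$ maximizes $\Phi$ on $R(\cA_t^\infty)$.

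Now separate the open convex set $\{(\xi,r):r<\Phi(\xi)\}$ from the disjoint convex set $R(\cA^\infty_t)\times\{\Phi(\xi^*)\}$. The separating hyperplane is not vertical, because $\Phi$ is finite on $L^2$. We obtain $D\in L^2$ such that
\begin{equation}\label{eH}
\Phi(\xi)-\Phi(\xi^*)\leq E[D(\xi-\xi^*)]\ \ (\xi\in L^2),\qquad E[D(R(A)-\xi^*)]\leq0\ \ (A\in\cA^\infty_t).
\end{equation}
Write $D_s=E[D|\cF_s]=E[D]+\int_0^s\Lambda_rdB_r$ and $\xi^*=y^*+M_t(Z^*)$ as in \eqref{eM}. For $\xi=y+M_t(Z)$, the first inequality in \eqref{eH} becomes
\[
0\leq E[(D_t-1)(y-y^*)]+E\Big[\int_t^T\big\{\Lambda_s\cdot(Z_s-Z^*_s)-D_s(g(s,Z_s)-g(s,Z^*_s))\big\}ds\Big].
\]
Taking $Z=Z^*$ and varying $y$ gives $D_t=1$. Next, replace $Z^*$ by a rational vector on an arbitrary progressive set. By continuity in $z$, we find that, a.e. on $[t,T]\times\Omega$,
\begin{equation}\label{eSG}
D_s(g(s,z)-g(s,Z^*_s))\leq\Lambda_s\cdot(z-Z^*_s)\quad\textrm{for all }z\in\mathbb{R}^d.
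\end{equation}
The choice $z=Z^*_s-\Lambda_s$ yields $|\Lambda_s|\leq\kappa|D_s|$. Thus $\Lambda_s=D_s\theta^*_s$ on $[t,T]$ for a progressively measurable $\theta^*$ with $|\theta^*|\leq\kappa$, which we set to zero before $t$. On $[t,T]$, the process $D_s$ is therefore the stochastic exponential of $\int\theta^*dB$. So it is positive, and $D=dP_{\theta^*}/dP_0$. Dividing \eqref{eSG} by $D_s$ gives $\theta^*_s\in\partial g(s,Z^*_s)$. In particular, $0\leq f(s,\theta^*_s)\leq2\kappa|Z^*_s|$ on $[t,T]$, so $\theta^*\in\Theta_t$.

Apply the second inequality in \eqref{eH} to the plans $I_GA+I_{G^c}A^*$ with $G\in\cF_t$. This gives $E^{\theta^*}_t[R(A)]\leq E^{\theta^*}_t[\xi^*]$. Together with \eqref{eG}, we obtain
\[
\cE_t[R(A)]\leq J_t(A,\theta^*)\leq J_t(A^*,\theta^*)=\cE_t[R(A^*)]\leq J_t(A^*,\theta).
\]
This proves \eqref{eS} and, by \eqref{eU}, also \eqref{eD}. Finally, $A$ is optimal exactly when the first two inequalities are equalities, which is the stated criterion.
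\end{proof}

For finite $n$, existence needed no condition on the shape of $g$. We shall see that the situation is different for $n=\infty$. The failure of concavity lets us exclude intermediate exercise amounts, and the failure of convexity lets us impose linear relations between the amounts. The next lemma provides both devices.

For an interval $J\subset[0,T]$ of positive length and $\varepsilon>0$, let $\cR(J,\varepsilon)$ be the set of functions
\[
F(y)=\cE[\xi+y\zeta],\qquad y\in\mathbb{R},
\]
where $\xi,\zeta$ are measurable with respect to the increments of $B$ on $J$, and $|\xi|,|\zeta|\leq\varepsilon$. Each such $F$ is $\varepsilon$-Lipschitz, and $|F(0)|\leq\varepsilon$.

\begin{lemma}\label{l3}
Suppose that $g$ depends only on $z$ and is neither convex nor concave. Fix $J$, $\varepsilon$ and $m\in(0,1]$.
\begin{description}
\item[(1)] There exists $F\in\cR(J,\varepsilon)$ with $F(0)=0$ and $F(y)<0$ for $0<|y|\leq1$.
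\item[(2)] There exist $F\in\cR(J,\varepsilon)$ and $0\leq\alpha<\beta\leq m$ such that $F\leq0$ on $[0,1]$, $F(\alpha)=F(\beta)=0$ and $F<0$ on $(\alpha,\beta)$.
\end{description}
\end{lemma}

\begin{proof}
We start with two observations. First, consider a function
\begin{equation}\label{eF0}
F_0(y)=g(p_1+yq_1)+w\,g(p_2+yq_2)+b_0+b_1y,\qquad w\geq0.
\end{equation}
For small $h>0$, let $\Delta_1,\Delta_2$ be the increments of $B$ on two consecutive subintervals of $J$, of lengths $h$ and $wh$. Put
\[
\xi=p_1\cdot\Delta_1+p_2\cdot\Delta_2+hb_0,\qquad\zeta=q_1\cdot\Delta_1+q_2\cdot\Delta_2+hb_1.
\]
By \eqref{eM}, $\cE[\xi+y\zeta]=hF_0(y)$. The variables $\xi,\zeta$ are Gaussian with mean and variance $O(h)$. Truncating them at $\pm\varepsilon/4$ changes them by $o(h)$ in $L^2$. By (E3), we obtain
\begin{equation}\label{eFh}
F_h\in\cR(J,\varepsilon/4)\ \textrm{ with }\ F_h/h\to F_0\ \textrm{ uniformly on }[-1,1]\textrm{ as }h\downarrow0.
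\end{equation}

Second, let $F$ be continuous with $F(1)+F(-1)<2F(0)$. For $b$ near $(F(1)-F(-1))/2$, the maximum of $F(y)-by$ on $[-1,1]$ is not attained at $\pm1$. This maximum is convex in $b$, and the maximizer is unique at every $b$ where it is differentiable. Choose such a $b$, with maximizer $y_0\in(-1,1)$, and put $r=1-|y_0|$. Then
\begin{equation}\label{eT}
\widetilde F(y)=F(y_0+ry)-F(y_0)-bry
\end{equation}
vanishes at $0$ and is negative for $0<|y|\leq1$.

(1) Since $g$ is continuous and not convex, there are $p,q$ with $g(p+q)+g(p-q)<2g(p)$. By \eqref{eFh}, some $F\in\cR(J,\varepsilon/4)$ satisfies $F(1)+F(-1)<2F(0)$. If $(\xi,\zeta)$ represents $F$, then $(\xi+y_0\zeta-F(y_0),\,r(\zeta-b))$ represents $\widetilde F$. Here $|F(y_0)|\leq\varepsilon/2$, and $|b|\leq\varepsilon/4$ because $y_0$ is an interior maximizer. Hence $\widetilde F\in\cR(J,\varepsilon)$.

(2) Apply \eqref{eT} to the function $g(p+yq)$ itself, and translate the result by $m/2$. We obtain a function $P(y)=g(p_1+yq_1)+b_0+b_1y$ which vanishes at $m/2$ and is negative elsewhere on $[0,1]$. Thus $P\leq-c$ on $C=[0,m/4]\cup[m,1]$ for some $c>0$. As $P$ is Lipschitz, it is differentiable at some $y_1\in(0,m/4)$.

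Since $g$ is not concave, there are $p',q'$ with $\gamma=g(p'+q')+g(p'-q')-2g(p')>0$. Fix $\lambda>0$ with $\lambda\kappa|q'|<c/2$. For $r>0$, set
\[
F_0(y)=P(y)+\lambda r\Big\{g\Big(p'+\frac{y-y_1}rq'\Big)-g(p')\Big\},
\]
which has the form \eqref{eF0}. On $[0,1]$, the added term is less than $c/2$ in absolute value. The second difference of $F_0$ at $y_1$ with step $r$ is $\lambda\gamma r+o(r)$. For small $r$, we therefore have $[y_1-r,y_1+r]\subset(0,m/4)$ and
\[
F_0(m/2)>\max_CF_0,\qquad F_0(y_1+r)+F_0(y_1-r)>2F_0(y_1).
\]
By \eqref{eFh}, some $F\in\cR(J,\varepsilon/4)$ satisfies the same two inequalities.

Let $\widehat F$ be the least concave majorant of $F$ on $[0,1]$. It is continuous, and it is affine on each component of $\{F<\widehat F\}$. It agrees with $F$ at $0$ and at a maximum point of $F$, which lies in $(m/4,m)$. It does not agree with $F$ on all of $[0,m/4]$, since $F$ is not concave there. So $\{F<\widehat F\}$ has a component $(\alpha,\beta)\subset(0,m)$. Let $\ell$ be the affine function equal to $\widehat F$ on this component. Then $F\leq\widehat F\leq\ell$ on $[0,1]$. The slope of $\ell$ is at most $\varepsilon/4$ in absolute value, and $|\ell(0)|\leq3\varepsilon/4$. Hence $F-\ell$ belongs to $\cR(J,\varepsilon)$ and has the required properties.
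\end{proof}

\begin{theorem}\label{t3}
Let $L\geq2$ and $T>\delta$. Let $g$ satisfy Assumption \ref{a1} and depend only on $z$. Then the following statements are equivalent:
\begin{description}
\item[(1)] $g$ is convex or concave;
\item[(2)] for every reward satisfying Assumption \ref{a2} and every $t\in[0,T)$, there is an optimal plan in $\cA^\infty_t$;
\item[(3)] for every bounded nonnegative reward with Lipschitz paths satisfying Assumption \ref{a2}, there is an optimal plan in $\cA^\infty_0$.
\end{description}
\end{theorem}

\begin{proof}
Proposition \ref{p2} and Theorem \ref{t2} show that (1) implies (2), and (2) clearly implies (3). Suppose that (1) fails. We construct a reward as in (3) for which $V^{L,\infty}_0=5$ is not attained.

\emph{Step 1. The reward.} Fix $h>0$ with $4h\leq\delta$ and $\delta+2h\leq T$. Let $\chi$, $x_1$, $x_2$ be the continuous functions on $\mathbb{R}$ which vanish outside $(-1,2)$, are affine between consecutive integers, and satisfy
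\[
\chi(r)=1,\qquad x_1(r)=2+r,\qquad x_2(r)=3-r\qquad\textrm{for }r\in[0,1].
\]
For $k\geq1$, let $\varphi_k$ be the tent function of height $1$ with support $[2^{-k},2^{1-k}]$ and peak at the midpoint $m_k$. Let $e_k\in\{-1,1\}$ be the sign of the increment of the first coordinate of $B$ on $[2^{-k}h,m_kh]$. For $j\geq1$, put $J_j=[(3-2^{1-j})h,(3-2^{-j})h]$.

For each $j$, we choose a function $\psi_j$ with a deterministic Lipschitz constant $\ell_j$, and then
\[
F_j(y)=\cE[\xi_j+y\zeta_j]\ \textrm{ in }\ \cR(J_j,\varepsilon_j),\qquad\varepsilon_j=\frac{2^{-j-1}}{1+\ell_j}.
\]
We treat all odd indices first. For $j=2k-1$, take $\psi_j=\varphi_k$, and take $F_j$ from Lemma \ref{l3} (2), with points $0\leq\alpha_k<\beta_k\leq2^{-k}$. Put
\[
\widetilde\varphi_k=\frac{2\varphi_k-(\alpha_k+\beta_k)\chi}{\beta_k-\alpha_k}.
\]
For $j=2k$, take $\psi_j=\lambda_k(\widetilde\varphi_k-e_k\widetilde\varphi_{k+1})$, where the constant $\lambda_k>0$ is so small that $|\psi_j|\leq1$. Take $F_j$ from Lemma \ref{l3} (1).

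The series $N(r)=\sum_j(\xi_j\chi(r)+\zeta_j\psi_j(r))$ converges uniformly. Its sum is $\cF_{3h}$-measurable and $\frac12$-Lipschitz, and it vanishes outside $(-1,2)$. Hence $x_2+N$ increases on $[-1,0]$, decreases on $[0,2]$ and takes values in $[0,\frac72]$. Define
\[
X_s=x_1\Big(\frac sh\Big)+(x_2+N)\Big(\frac{s-\delta}h\Big),\qquad s\in[0,T].
\]
The two terms are supported in $[0,2h]$ and $[\delta-h,\delta+2h]$, and $\delta-h\geq3h$. Thus $X$ is adapted, bounded and nonnegative, has Lipschitz paths, and vanishes at $T$.

\emph{Step 2. An upper bound.} Let $A\in\cA^\infty_0$, with the times $\tau_v$ of Lemma \ref{l1}. For $u\in(0,1]$, put $\rho_u=(\tau_u/h)\wedge1$. We claim that
\begin{equation}\label{eB}
\sum_{i=0}^{L-1}X_{\tau_{u+i}}\leq5+N(\rho_u).
\end{equation}
Suppose that $\tau_u\leq2h$. Then $X_{\tau_u}\leq x_1(\rho_u)$. Since $\tau_{u+1}\geq\delta+h\rho_u$ and $X$ is nonincreasing on $[\delta,T]$, we have $X_{\tau_{u+1}}\leq(x_2+N)(\rho_u)$. Any later time in the sum is at least $2\delta\wedge T\geq\delta+2h$ and contributes nothing. Suppose instead that $\tau_u>2h$. As $3h<\delta$, at most one term is nonzero, and it is at most $\frac72<5+N(1)$. This proves \eqref{eB}.

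Integrating over $u$ gives
\begin{equation}\label{eB2}
R(A)\leq5+\sum_j(\xi_j+c_j\zeta_j),\qquad c_j=\int_0^1\psi_j(\rho_u)du.
\end{equation}
The $c_j$ are $\cF_h$-measurable, with $c_{2k-1}\in[0,1]$ and $c_{2k}\in[-1,1]$. By (E5) and Lemma \ref{l2} (1), the conditional $g$-expectation of $\xi_j+c_j\zeta_j$ at the left endpoint of $J_j$ is $F_j(c_j)$. Apply (E2) backwards to the partial sums, which converge uniformly. We obtain
\begin{equation}\label{eB3}
\cE[R(A)]\leq5+\cE\Big[\sum_j(\xi_j+c_j\zeta_j)\Big]=5+\cE\Big[\sum_jF_j(c_j)\Big]\leq5.
\end{equation}
Set
\[
S_k=\frac{2c_{2k-1}-\alpha_k-\beta_k}{\beta_k-\alpha_k},\qquad\textrm{so that}\qquad c_{2k}=\lambda_k(S_k-e_kS_{k+1}).
\]
Each $S_k$ is bounded. It is $\cF_{2^{1-k}h}$-measurable, because $\varphi_k(\rho_u)=\varphi_k(\rho_u\wedge2^{1-k})$.

\emph{Step 3. The value is $5$.} Fix $l\in\mathbb{N}$. Put $\bar S_k=e_ke_{k+1}\cdots e_l$ for $k\leq l$, and $\bar S_k=1$ for $k>l$. Then $\bar S_k$ is $\cF_{m_kh}$-measurable. At time $m_kh$, exercise the amount $\beta_k$ if $\bar S_k=1$, and $\alpha_k$ otherwise. These amounts sum to at most $1$. Exercise the rest of one unit at time $h$, and repeat each of these exercises exactly $\delta$ later.

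If $\mu$ is the random probability measure on $(0,h]$ that describes the first unit, then $A_s-A_{s-\delta}=\mu((s-2\delta,s])\leq1$. So we have defined a plan. For this plan, \eqref{eB2} is an equality and $S_k=\bar S_k$. Consequently $F_j(c_j)=0$ for $j\leq2l$, and
\[
\cE[R(A)]\geq5-2\sum_{j>2l}\varepsilon_j.
\]
Letting $l\to\infty$ gives $V^{L,\infty}_0=5$.

\emph{Step 4. The value is not attained.} Suppose that $\cE[R(A)]=5$. By \eqref{eB3} and (E1), $F_j(c_j)=0$ a.s. for all $j$. The choice of the $F_j$ forces
\[
S_k\neq0\quad\textrm{and}\quad S_k=e_kS_{k+1}\quad\textrm{a.s., for all }k\geq1.
\]
Let $\mathcal{G}_k$ be generated by the increments of $B$ after $2^{-k}h$. Then $e_1,\cdots,e_k$ are $\mathcal{G}_k$-measurable, while $S_{k+1}$ is independent of $\mathcal{G}_k$. Hence $E[S_k]=E[e_k]E[S_{k+1}]=0$ for every $k$, and
\[
E[S_1|\mathcal{G}_k]=e_1\cdots e_kE[S_{k+1}]=0.
\]
The $\mathcal{G}_k$ increase and generate $\cF_T$ up to null sets. Martingale convergence gives $S_1=0$ a.s., a contradiction.
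\end{proof}

\begin{remark}
For example, let $d=1$, $g(z)=\sin z$, $L\geq2$ and $T>\delta$. For the reward above, $V^{L,n}_0$ is attained for every finite $n$ and converges to $V^{L,\infty}_0$, but the limit is not attained.
\end{remark}

\section{Some properties of the value functions and optimal plans}

Proposition \ref{p2} shows that, for convex $g$, the strategy of \cite{L1} is optimal among all plans. We now prove the converse. The first step is to build a reward for which the problem becomes a choice between two prescribed payoffs.

\begin{lemma}\label{l4}
Let $L\geq2$, $T>\delta$ and $0<s_0<s_1<T$ with $s_1-s_0<\delta$. Let $\xi,\eta$ be $\cF_{s_1}$-measurable with $|\xi|,|\eta|\leq c$ for a constant $c$. There is a bounded nonnegative reward with uniformly Lipschitz paths such that:
\begin{description}
\item[(1)] every $A\in\cA^\infty_0$ satisfies $R(A)\leq3c+\alpha\xi+(1-\alpha)\eta$ for some $\cF_{s_0}$-measurable $\alpha\in[0,1]$, with $\alpha\in\frac1n\mathbb{Z}$ if $A\in\cA^n_0$;
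\item[(2)] for each constant $\alpha\in[0,1]$, some plan has payoff $3c+\alpha\xi+(1-\alpha)\eta$, and it belongs to $\cA^n_0$ if $\alpha\in\frac1n\mathbb{Z}$.
\end{description}
\end{lemma}

\begin{proof}
Choose $t_1$ with $0\vee(s_1-\delta)<t_1<s_0\wedge(T-\delta)$. Set $t_3=t_1+\delta$ and choose $t_2\in(s_1,t_3)$. Let $\varphi_i$ be a tent function of height $1$, with peak at $t_i$ and support $C_i$. We take the supports disjoint and so short that $C_1\subset(0,s_0)$, $C_2\cup C_3\subset(s_1,T)$, and both $C_1\cup C_2$ and $C_2\cup C_3$ have diameter less than $\delta$. Define
\[
X_s=2c\varphi_1(s)+(3c+\eta)\varphi_2(s)+(c+\xi)\varphi_3(s).
\]
Let $a_i$ be the mass that $dA$ gives to $C_i$. Then $a_1+a_2\leq1$ and $a_2+a_3\leq1$. Since $c+\xi\geq0$ and $2c+\eta-\xi\geq0$,
\[
R(A)\leq2ca_1+(3c+\eta)a_2+(c+\xi)(1-a_2)\leq3c+a_1\xi+(1-a_1)\eta.
\]
This proves (1) with $\alpha=a_1$. For (2), exercise $\alpha$, $1-\alpha$, $\alpha$ at $t_1$, $t_2$, $t_3$.
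\end{proof}

\begin{theorem}\label{t4}
Let Assumption \ref{a1} hold, let $L\geq2$ and $T>\delta$, and fix $n\in\{2,3,\cdots,\infty\}$. Then $V^{L,n}_0=V^{L,1}_0$ for all rewards satisfying Assumption \ref{a2} if and only if $g(s,\cdot)$ is convex $ds\otimes dP_0$-a.e. If convexity fails, then $V^{L,n}_0>V^{L,1}_0$ for some bounded nonnegative reward with Lipschitz paths.
\end{theorem}

\begin{proof}
Sufficiency is Proposition \ref{p2}. Suppose that convexity fails on a set of positive measure. Put $\lambda=1/n$, or $\lambda=1/2$ if $n=\infty$. A continuous nonconvex function lies strictly above its chord on the interior of some segment. By continuity and countability, there are rational $z,z'$ such that, with $\bar z=\lambda z+(1-\lambda)z'$ and
\[
\gamma_s=g(s,\bar z)-\lambda g(s,z)-(1-\lambda)g(s,z'),
\]
the progressive set $\Gamma=\{\gamma>0\}$ has positive measure. Choose $s_0,s_1$ as in Lemma \ref{l4} such that the part of $\Gamma$ over $(s_0,s_1]$ has positive measure.

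Let $\rho$ be the first time after $s_0$ at which $|\int_{s_0}^sI_\Gamma dB|$ reaches a given level, capped at $s_1$. Put $\phi=I_\Gamma I_{(s_0,\rho]}$. If the level is large, then $\int_0^T\phi_s\gamma_sds>0$ with positive probability. The variables $\xi=M_0(z\phi)$ and $\eta=M_0(z'\phi)$ are bounded and $\cF_{s_1}$-measurable. Take the corresponding reward of Lemma \ref{l4}.

If $\alpha\in\{0,1\}$ is $\cF_{s_0}$-measurable, then $\alpha\xi+(1-\alpha)\eta=M_0((\alpha z+(1-\alpha)z')\phi)$ has $g$-expectation $0$. Hence $V^{L,1}_0\leq3c$. On the other hand,
\[
\lambda\xi+(1-\lambda)\eta=M_0(\bar z\phi)+\int_0^T\phi_s\gamma_sds.
\]
By \eqref{eM} and (E1), this variable has positive $g$-expectation. Thus $V^{L,n}_0>3c$.
\end{proof}

\begin{corollary}
Let $L\geq2$ and $T>\delta$, and let $g$ be concave in $z$. The equality
\[
\sup_{A\in\cA^1_0}\inf_{\theta\in\Theta_0}J_0(A,\theta)=\inf_{\theta\in\Theta_0}\sup_{A\in\cA^1_0}J_0(A,\theta)
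\]
holds for all rewards if and only if $g(s,\cdot)$ is linear $ds\otimes dP_0$-a.e.
\end{corollary}

\begin{proof}
The left side is $V^{L,1}_0$ by \eqref{eG}. The right side is $V^{L,\infty}_0$ by \eqref{eU} and \eqref{eD}. Now apply Theorem \ref{t4}.
\end{proof}

Theorem 4.5 of \cite{L1} reduces the problem under $\kappa$-ignorance, that is, $g(z)=-\kappa|z|$, to a single prior for certain monotone Markovian rewards. By the corollary, this reduction does not extend to all rewards unless the rights are divisible.

\begin{remark}
For $L\geq2$ and $T>\delta$, the order $1/n$ in \eqref{erate} cannot be improved. Let $d=1$ and $g(z)=-\kappa|z|$. In Lemma \ref{l4}, take $\xi=-\eta=B_\rho-B_{s_0}$ and $c=1$, where $\rho=\inf\{s\geq s_0:|B_s-B_{s_0}|=1\}\wedge s_1$. Since $\pm\xi=M_0(\pm I_{(s_0,\rho]})-\kappa(\rho-s_0)$, we have $c_0=-\max\{\cE[\xi],\cE[-\xi]\}>0$. By (E4), (E5) and Lemma \ref{l2} (1),
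\[
\cE_{s_0}[(2\alpha-1)\xi]\leq-c_0|2\alpha-1|
\]
for every $\cF_{s_0}$-measurable $\alpha\in[0,1]$. Hence $V^{L,\infty}_0=3$, while $V^{L,n}_0\leq3-c_0/n$ for every odd $n$.
\end{remark}

Finally, we determine how much division can gain when $g$ is positively homogeneous. This class includes the multiple priors models of \cite{CE}.

\begin{theorem}\label{t5}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $g$ be positively homogeneous in $z$. Then, for all $n\in\mathbb{N}\cup\{\infty\}$,
\[
V^{L,1}_t\leq V^{L,n}_t\leq L\,V^{1,1}_t\leq L\,V^{L,1}_t.
\]
Moreover, let $g(z)=-\kappa|z|$, $n\geq2$ and $\varepsilon>0$. Then there exist $\delta$, $T$ and a bounded nonnegative reward such that $V^{L,n}_0\geq L$ and $V^{L,1}_0\leq1+\varepsilon$.
\end{theorem}

\begin{proof}
The outer inequalities follow from the inclusions between the sets of plans. Let $Y=V^{1,1}$ be the Snell envelope of $X$, with $Z$ as in (S). For $A\in\cA^\infty_t$, integration by parts, $Y_T=0$ and homogeneity give
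\[
R(A)\leq\int_{[t,T)}Y_sdA_s=LY_t+\int_t^T(L-A_s)dY_s\leq LY_t+M_t((L-A)Z).
\]
By \eqref{eM}, $\cE_t[R(A)]\leq LY_t$.

For the second statement, it suffices to treat finite $n$. Put $m=nL$ and $T=2m\delta$. For $k=1,\cdots,m$, let $C_k$, $J_k$, $C'_k$ be three consecutive closed intervals of length $\delta/4$, the first of which starts at $2(k-1)\delta$. Let $\varphi_k,\varphi'_k$ be tent functions of height $1$ with supports $C_k,C'_k$. Let $G_k$ be the event that the first coordinate of $B$ has a positive increment on $J_k$. Let $\nu$ be the first $k$ for which $G_k$ occurs, with $\nu=\infty$ if there is none. Define the adapted reward
\[
X_s=\sum_{k=1}^m\big(I_{\{\nu\geq k\}}\varphi_k(s)+mI_{\{\nu=k\}}\varphi'_k(s)\big).
\]

Exercise $1/n$ at the peak of $\varphi_k$ for each $k\leq\nu\wedge m$. If $\nu<m$, also exercise $1/n$ at the peak of $\varphi'_\nu$. This uses at most $m$ lots, and at most two in any period of length $\delta$. So it is a plan in $\cA^n_0$. Its payoff is at least $m/n=L$ on every path, whence $V^{L,n}_0\geq L$.

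Now let $A\in\cA^1_0$. Let $G'_k$ be the event that $A$ exercises in $C_k$; it is known at the start of $J_k$. On $J_k$, let the first coordinate of $\theta$ be $\kappa$ on $G'_k$ and $-\kappa$ off $G'_k$. Set $\theta=0$ at all other times and in all other coordinates. By Girsanov's theorem, $P_\theta(I_{G_k}\neq I_{G'_k})=p$, where $p$ is the probability that a standard normal variable exceeds $\kappa\sqrt\delta/2$.

Suppose that $I_{G_k}=I_{G'_k}$ for all $k$. Then there is no exercise in $C_k$ for $k<\nu$. If $\nu\leq m$, there is one exercise in $C_\nu$, and hence no further exercise in $C_\nu\cup C'_\nu$. So $R(A)\leq1$ on this event. Since $R(A)\leq Lm$ always, \eqref{eG} gives
\[
\cE[R(A)]\leq E^\theta[R(A)]\leq1+Lm^2p.
\]
For large $\delta$, this is at most $1+\varepsilon$, uniformly in $A$.
\end{proof}

\end{document}
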